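# The Power of Comparisons Beyond Linear Classifiers: Reliable Active Learning of Every Analytic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Under well-spread distributions, comparison queries make active learning of linear separators exponentially cheaper, even for a learner that may abstain but may never err. We show that analyticity can take the place of linearity. Every real-analytic model with a compact parameter set can be reliably learned to error $\varepsilon$ with $\tilde O(\log^3(1/\varepsilon))$ label and comparison queries. This holds uniformly over targets, under any bounded density on a convex body.

Our quantitative bound is linear in the VC dimension of the model's comparisons and only polylogarithmic in the ambient dimension. It covers smooth neural networks with a number of queries nearly linear in the number of weights, and arbitrary classes of polynomial threshold functions under arbitrary log-concave distributions. The proof rests on a structural result: a short sequence of comparisons forces all surviving hypotheses exponentially close to a linear space of logarithmic dimension. In contrast, $C^\infty$ models and networks with three ReLUs can require $\Omega(1/\varepsilon)$ queries.

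## 1 Introduction

An active learner receives cheap unlabeled data and pays for each question it asks about them. The hope is to reach error $\varepsilon$ with polylogarithmically many questions, as binary search does for thresholds. With labels alone this fails already for halfspaces on the uniform disk. The negative region may be any one of many disjoint caps, and a label outside the right cap says almost nothing about where it is.

Kane, Lovett, Moran, and Zhang (KLMZ) [16] proposed a remedy. If the classifier is the sign of a score $f$, the learner may also ask whether $f(x)\ge f(y)$. Hopkins, Kane, and Lovett (HKL) [12] proved that, under weak distributional assumptions, $\tilde O(d\log^2(1/\varepsilon))$ labels and comparisons suffice for halfspaces in $\mathbb R^d$. Their learner is also *reliable*: it abstains on an $\varepsilon$ fraction of the distribution and is never wrong elsewhere.

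Most scores used in practice are not linear, so it is natural to ask how far this phenomenon extends. The inference rule behind both papers takes linear combinations of examples. Applying it to a nonlinear model requires a feature space in which the model is linear, and the learner pays for the dimension of that space. For polynomials of degree $k$ the dimension is $\binom{d+k}{k}$, even if each polynomial has a single term. For an analytic model, polynomial approximation gives about $\log^d(1/\varepsilon)$ features. Neither number reflects how many parameters the model has.

We show that no such feature space has to exist in advance, because comparisons create one. For an analytic model, a number of comparisons roughly equal to its VC dimension times $\log(1/\varepsilon)$ leaves a version space that is almost exactly linear in $O(\log(1/\varepsilon))$ features. The features depend on the unknown target, and the learner never computes them. Their existence is enough for inference to finish the job.

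### 1.1 Background and Related Work

#### 1.1.1 RPU-learning with Comparisons

Reliable and Probably Useful (RPU) learning is due to Rivest and Sloan [20], and was connected to active learning by El-Yaniv and Wiener [9]. An adversary picks a distribution $D$ and a target $f$ from a known class $\mathcal F$ of real functions. The learner draws unlabeled points from $D$. On these points it may ask *label queries* "$f(x)\ge0$?" and *comparison queries* "$f(x)\ge f(y)$?".

The learner outputs a classifier that may answer $\perp$. Every other answer must be correct on every run, and with probability $1-\delta$ the region marked $\perp$ must have mass at most $\varepsilon$. Following HKL, we call this Comparison-Pool-RPU learning and write $q(\varepsilon,\delta)$ for the number of queries. Our query lower bounds hold in the easier Comparison-MQS-PAC model, where any point may be queried and the output may err on mass $\varepsilon$.

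For halfspaces, this theory has been extended to noise [13] and bounded memory [15]. Nearly optimal distribution-free bounds are known when the learner can synthesize queries [14]. Under log-concave distributions, $\Omega(d\log(1/\varepsilon))$ binary queries of any kind are necessary [3, 17].

#### 1.1.2 Nonlinear Classifiers

The closest work is that of Ben-Eliezer, Hopkins, Yang, and Yu [4]. They learn univariate polynomial threshold functions from the signs of all derivatives, and ask whether distributional assumptions or comparisons can handle the multivariate case. Theorem 1.8 shows that the two together can.

Xu et al. [24] use comparisons to save labels for general classes, but may spend more than $1/\varepsilon$ comparisons. Zhu and Nowak [25] obtain polylogarithmic label complexity for neural networks under Chow's excess risk, which does not require an error-free output. Wang and Dughmi [23] study which classes admit exponential savings from synthesized labels.

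Labels alone can give fast rates when the constants depend on the target and the learner need not certify its output [2]. Our bounds are uniform over targets and the output is certified. In this setting labels alone cost $\varepsilon^{-\Omega(1)}$ even for halfspaces [12].

### 1.2 Our Results

#### 1.2.1 Notation

Let $K\subset\mathbb R^d$ be a convex body with uniform probability measure $\mu$. A distribution $D$ on $K$ is *$\sigma$-smooth* if $D(S)\le\mu(S)/\sigma$ for all $S$, as in smoothed online learning [11]. We assume no lower bound on the density. The learner knows $\sigma$ but not $D$. Logarithms are binary, $\varepsilon,\delta\le1/2$, and we make the usual measurability assumptions on $\mathcal F$.

For $0<\rho\le1$ put
$$\Delta=K-K,\qquad K_\rho=K+\rho\Delta+i\rho\Delta\subset\mathbb C^d .$$
Let $\mathcal A_\rho$ be the space of real functions on $K$ that extend holomorphically to a neighborhood of $K_\rho$. Write $\|g\|=\max_K|g|$ and $\|g\|_\rho=\max_{K_\rho}|g|$. Two parameters govern our bounds.

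**Definition 1.1 (Analytic Degree).** A function $g\in\mathcal A_\rho$ has *analytic degree* at most $k\ge1$ at radius $\rho$ if $\|g-c\|_\rho\le e^k\|g-c\|$ for every $c\in\mathbb R$. A class has this property if all its members do.

This is a version of the classical Bernstein index [21]. A polynomial of degree $k$ has analytic degree at most $4k$ at radius $1$ on every convex body (Lemma 2.4).

**Definition 1.2 (Comparison Dimension).** The *comparison dimension* $p$ of $\mathcal F$ is the VC dimension of $\{(x,y)\mapsto\mathbf 1[g(x)\ge g(y)]:g\in\mathcal F\}$.

Throughout, we set
$$\lambda=\log\frac{2d}{\sigma},\qquad L=\log\frac{2d}{\sigma\varepsilon\delta}.$$
A subscript $\rho$ marks constants depending only on $\rho$. In our bounds, $\tilde O$ hides powers of $\log(kL)$.

#### 1.2.2 Lower Bounds

Few parameters and infinite differentiability are not enough for comparisons to help.

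**Proposition 1.3.** *There are classes on $[0,1]$ with $p\le2$, one consisting of networks with three ReLUs and one of $C^\infty$ functions, for which Comparison-MQS-PAC learning under the uniform distribution needs $q(\varepsilon,1/2)=\Omega(1/\varepsilon)$.*

For analytic classes, both the degree and the radius must enter the bound.

**Proposition 1.4.** *Consider either (a) polynomials of degree $k$, with $\Gamma=k$, or (b) functions of analytic degree at most $4$ at radius $\rho$, with $\Gamma=e^{0.075/\rho}$. For all sufficiently large $d\le\Gamma$ there is a class of such functions on the unit ball of $\mathbb R^d$, with $p=O(d)$, for which the following holds under the uniform distribution. A PAC learner with $\varepsilon<20^{-d}$ and $\delta=1/2$ either makes $2^{\Omega(d)}$ queries, or makes $\Omega(\Gamma)$ queries and, if pool-based, draws $2^{\Omega(\Gamma)}$ points.*

Taking $d$ to be a large multiple of $\log\Gamma$ forces $\Omega(\Gamma)$ queries while $p$ and $L$ are only $O(\log\Gamma)$.

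#### 1.2.3 Upper Bounds

Our main theorem shows that these parameters suffice.

**Theorem 1.5.** *Let $\mathcal F$ have comparison dimension $p$ and analytic degree at most $k$ at radius $\rho$, and let $D$ be $\sigma$-smooth. Then $\mathcal F$ is Comparison-Pool-RPU learnable with*
$$q(\varepsilon,\delta)=O(pT)+\tilde O_\rho(k^2L^3),\qquad T=O_\rho\big(k\log(2k)\,\lambda L\big),$$
*using $O(pT)+2^{O(T)}$ unlabeled points.*

For fixed $k,\rho,\sigma,\delta$, the first term is $p\log(1/\varepsilon)$ up to logarithmic factors in $d$. This is the cost already forced by halfspaces. The second term does not depend on the size of the model.

The hypotheses of the theorem hold automatically for every compact analytic family.

**Corollary 1.6.** *Let $\Theta\subset\mathbb R^P$ be compact, and let $F$ be real-analytic in a neighborhood of $\Theta\times K$. Under $\sigma$-smooth distributions, $\{F(w,\cdot):w\in\Theta\}$ is Comparison-Pool-RPU learnable with $\tilde O(\log^3\frac1{\varepsilon\delta})$ queries and $\mathrm{poly}(\frac1{\varepsilon\delta})$ unlabeled points. The constants and the degree of the polynomial depend only on $F,\Theta,K,\sigma$.*

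No identifiability or genericity is assumed, and the decision boundary may be singular or disconnected. For neural networks we can make the dependence on size explicit. Let $\operatorname{osc}g=\max_Kg-\min_Kg$.

**Corollary 1.7.** *Let $K$ be the unit ball, $D$ be $\sigma$-smooth, and $W\ge1\ge\omega>0$. Consider networks $g$ of a fixed architecture with $P$ real parameters, each at most $W$ in absolute value, and with $\operatorname{osc}g\ge\omega$. The following numbers of queries suffice for Comparison-Pool-RPU learning.*

1. *For $\tanh$ networks with $\ell$ hidden layers and weight matrices of operator norm at most $W$:* $\;C_{W,\ell}\,P\log^{O(1)}\frac{P}{\omega\sigma\varepsilon\delta}$.
2. *For one hidden layer of GELU, erf, sine or Gaussian units, with incoming weight vectors of norm at most $W$:* $\;P\big(W\log\frac{P}{\omega\sigma\varepsilon\delta}\big)^{O(1)}$.

For polynomials the bound improves, and the support may be unbounded.

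**Theorem 1.8.** *Let $\mathcal F$ be any class of polynomials of degree at most $k$ on $\mathbb R^d$, with comparison dimension $p$. Let $D$ be $\sigma$-smooth on an unknown convex body, or have an unknown log-concave density (in which case set $\sigma=1$). Then $\mathcal F$ is Comparison-Pool-RPU learnable with*
$$q(\varepsilon,\delta)=O\Big(pk\log\frac{dk}{\sigma\varepsilon\delta}\Big)+\tilde O(k^2L^2),$$
*using $(dk/\sigma\varepsilon\delta)^{O(k)}$ unlabeled points.*

Table 1 lists some consequences. Its first row turns HKL's product of $d$ and $\log^2(1/\varepsilon)$ into a sum in the log-concave case.

*Table 1: Reliable learning under log-concave distributions, for constant $\delta$. Add $\tilde O(k^2\log^2(d/\varepsilon))$ to each query bound.*

| Scores | Comparison dimension | Queries |
|---|---|---|
| Affine | $d$ | $O(d\log(d/\varepsilon))$ |
| Quadratic forms of rank $s$ | $O(sd)$ | $O(sd\log(d/\varepsilon))$ |
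| Degree $k$ with $s$ monomials | $O(sk\log 2d)$ | $O(sk^2\log(2d)\log(dk/\varepsilon))$ |
| Degree $k$, arithmetic circuits of size $s\ge d$ | $\mathrm{poly}(s)$ [10] | $\mathrm{poly}(s)\,k\log(dk/\varepsilon)$ |

These are query bounds. The algorithm accesses $\mathcal F$ through an oracle that finds a hypothesis consistent with given answers, and we do not claim that this oracle is efficient.

### 1.3 Our Techniques

For halfspaces one can first learn the order induced by $f$ and then search for a threshold [12]. This plan fails already for cubics. The function $(x-a)^3-3b^2(x-a)$ orders a pair as the identity does unless both points lie within $2b$ of $a$. Learning the order thus contains a search for a hidden interval. We aim instead for a property of the version space as a whole, in four steps.

**Step 1: Comparisons force mutual information.** We simulate $T$ levels of quicksort on the distribution, learning each level to constant accuracy from about $p$ comparisons. The errors accumulate, so the resulting order may be poor. Nevertheless, every surviving $g$ satisfies $I(f(X);g(X))=\Omega(T)$. Running quicksort with a learned comparator goes back to Ailon and Mohri [1]. Here the comparator is relearned at each level, and progress is measured by information.

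**Step 2: Mutual information forces parallel gradients.** Where $\nabla f$ and $\nabla g$ are far from parallel, $(f(X),g(X))$ has bounded density and so carries bounded mutual information. (See [6] for related regularity results.) The gradients must therefore be nearly parallel on a set of noticeable mass. Analyticity spreads this to all of $K$.

**Step 3: Parallel gradients force linearity.** Having gradient parallel to $\nabla f$ is a *linear* condition on $g$. Near a regular point of $f$, its solutions are determined by their restriction to one transversal line. By analyticity, a few Taylor coefficients along that line nearly determine them everywhere.

**Step 4: Inference.** We adapt the pigeonhole argument of KLMZ and the average-case analysis of HKL to approximately linear classes.

## 2 Background: Analytic Functions

The facts in this section are classical [7, 8, 19]. We prove them in the affine-invariant form that we need.

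If $z\in K_a$, $u\in\Delta$ and $|\zeta|\le b$, then $z+\zeta u\in K_{a+b}$. With $R=4/\rho$, Cauchy's estimate therefore gives
$$\|\partial_ug\|_{\rho/2}\le R\|g\|_\rho,\qquad \|\partial_u\partial_vg\|_{\rho/2}\le R^2\|g\|_\rho\qquad(u,v\in\Delta).\tag{1}$$
Functions in $\mathcal A_\rho$ are real on $K_\rho\cap\mathbb R^d$, and nonconstant ones have level sets of measure zero. Define
$$\theta(\rho,\beta)=\frac{2e^{-2/\rho}}{\ln(4e/\beta)}.$$

**Lemma 2.1 (Propagation of Smallness).** *Let $\|g\|_\rho\le1$ and $0<\tau,\beta\le1$.*

1. *If $|g|\le\tau$ on a $\beta$ fraction of a segment in $K$, then $|g|\le\tau^{\theta(\rho,\beta)}$ on the whole segment.*
2. *If $\mu(|g|\le\tau)\ge\beta$, then $\|g\|\le\tau^{\theta(\rho,\beta/d)}$.*

*For a polynomial of degree at most $n$, of any norm, the respective bounds $(4/\beta)^n\tau$ and $(4d/\beta)^n\tau$ hold.*

*Proof.* Parametrize the segment by $[0,1]$. Then $g$ is holomorphic and bounded by $1$ on the open $\rho$-neighborhood $\Omega$ of $[0,1]$ in $\mathbb C$. Let $G$ be the Green function of $\Omega$, let $E=\{t\in[0,1]:|g(t)|\le\tau\}$, and put
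$$Y(z)=\frac1{|E|}\int_EG(z,t)\,dt.$$

The disk of radius $2$ about any $t\in[0,1]$ contains $\Omega$, so $G(z,t)\le\ln(2/|z-t|)$. Integrating gives $Y\le\ln(4e/\beta)$. Any two points of $[0,1]$ have hyperbolic distance at most $2/\rho$ in $\Omega$. Hence $Y\ge-\ln\tanh(1/\rho)\ge2e^{-2/\rho}$ on $[0,1]$.

The function $\ln|g|+\ln(1/\tau)\,Y/\ln(4e/\beta)$ is subharmonic on $\Omega\setminus E$, and its upper limits at $E$ and at $\partial\Omega$ are nonpositive. It is therefore nonpositive everywhere, which proves item 1. The polynomial version is the Remez inequality.

For item 2, fix $x$ in the interior of $K$. In polar coordinates about $x$, the measure $\mu$ is a mixture, over $y\in\partial K$, of the laws of $x+t(y-x)$ where $t\in[0,1]$ has density $d\,t^{d-1}\le d$. So $|g|\le\tau$ on a $\beta/d$ fraction of some segment starting at $x$, and item 1 bounds $|g(x)|$. Continuity handles $\partial K$. ∎

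**Corollary 2.2 (Anti-concentration).** *Let $g$ be nonconstant with analytic degree at most $k$, and let $c\in\mathbb R$. If $\log(1/\tau)\ge C_\rho k\log(2d/\beta)$, then $\mu(|g-c|\le\tau\|g-c\|_\rho)<\beta$.*

*Proof.* Otherwise Lemma 2.1 gives $\|g-c\|\le\tau^{\theta(\rho,\beta/d)}\|g-c\|_\rho<e^{-k}\|g-c\|_\rho$. ∎

**Lemma 2.3 (Markov Inequality).** *If $\|g\|\le M$ and $\|g\|_\rho\le e^kM$ with $k\ge1$, then $\|\partial_ug\|\le88k^2\rho^{-2}M$ for all $u\in\Delta$.*

*Proof.* Fix $x,y\in K$ and consider $g(x+\zeta(y-x))$ with $\zeta=\frac12+\frac14(w+w^{-1})$. It is bounded by $M$ for $|w|=1$ and by $e^kM$ for $1\le|w|\le1+\rho$. By the three-circles theorem, it is bounded by $eM$ for $1\le|w|\le e^t$, where $t=\rho/(2k)$.

This annulus maps onto the ellipse $|\zeta|+|\zeta-1|\le\cosh t$, which contains the disk $|\zeta|\le t^2/4$. Cauchy's estimate gives $|\partial_{y-x}g(x)|\le44k^2\rho^{-2}M$. Every $u\in\Delta$ is a difference of two vectors of the form $y-x$. ∎

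**Lemma 2.4.** *A polynomial $g$ of degree at most $k$ has analytic degree at most $4k$ at radius $1$.*

*Proof.* A univariate polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $10^k$ at $5$ and by $(1+\sqrt2)^k$ at $i$ [7]. Every point of $K+2\Delta$ equals $\frac{a+b}2+5\frac{a-b}2$ for some $a,b\in K$, so $|g|\le10^k\|g\|$ there. Applying the second bound to $\zeta\mapsto g(x+u+\zeta v)$, for $x\in K$ and $u,v\in\Delta$, gives $\|g\|_1\le25^k\|g\|$. The same holds for $g-c$. ∎

## 3 Lower Bounds

Both proofs hide the negative region in one of $M$ places, as in the cap argument of [12]. We choose the target at random, so we may fix the learner's coins and its pool.

Suppose $f_1,\dots,f_M$ have disjoint negative sets, each of mass greater than $\varepsilon$. Any output is then $\varepsilon$-accurate for at most one of them. Run a $q$-query learner against a reference function. If all but $2q$ of the $f_i$ give the same answers as the reference on this run, then
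$$\Pr_i[\text{the learner succeeds on }f_i]\le(2q+1)/M.\tag{2}$$

*Proof of Proposition 1.3.* Let $\psi$ vanish outside $(0,1)$ and exceed $1/2$ exactly on $(1/4,3/4)$. It can be a tent made of three ReLUs, or a $C^\infty$ bump. Take $M=\lfloor1/(4\varepsilon)\rfloor$ and $f_i(x)=1-2\psi(Mx-i+1)$.

On each query, at most two of the $f_i$ answer differently from the constant function $1$. Hence no three pairs are shattered, and (2) gives $q=\Omega(M)$. ∎

An analytic bump cannot vanish on an open set, but its tail can be masked by an unknown linear function.

*Proof of Proposition 1.4.* Choose $M=2^{\Theta(d)}$ unit vectors $v_i$ with pairwise inner products at most $0.1$. The caps $C_i=\{x\in K:\langle v_i,x\rangle>0.75\}$ are disjoint. In cases (a) and (b) respectively, let
$$\psi(t)=4\Big(\frac{1+t}{1.9}\Big)^k,\qquad \psi(t)=4\exp\big(1-e^{(0.9-t)/(2\rho)}\big).$$
In both cases $\psi\ge4$ on $[0.9,1]$, while $|\psi|,|\psi'|\le\nu=2^{-\Omega(\Gamma)}$ on $[-1,0.75]$. The class consists of the functions
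$$f_{w,i}(x)=2+\langle w,x\rangle-\psi(\langle v_i,x\rangle),\qquad |w|=1.$$

The negative set of $f_{w,i}$ lies in $C_i$ and contains a ball of radius $1/20$, so its mass exceeds $\varepsilon$. For fixed $i$ the comparisons are affine inequalities in $w$, and a union over $i$ gives $p=O(d)$. In case (b) we have $|\psi(\langle v_i,z\rangle)|\le4e$ on $K_\rho$, so $\|f_{w,i}\|_\rho\le18$. Since also $\operatorname{osc}f_{w,i}\ge2$, the analytic degree is at most $\ln37<4$.

Let $Z$ be the number of distinct comparisons in the learner's decision tree. Then $Z\le2^q$, and $Z\le N^2$ if the pool has size $N$. Choose $w$ uniformly from the sphere. Except with probability $Z\nu\sqrt d$, every pair $x\ne y$ compared in the tree satisfies $|\langle w,x-y\rangle|>\nu|x-y|$. On this event, $f_{w,i}$ and $2+\langle w,\cdot\rangle$ agree on every query in the tree that avoids $C_i$.

By (2), the success probability is at most $Z\nu\sqrt d+(2q+1)/M$. So either $q=\Omega(M)$ or $Z\ge1/(4\nu\sqrt d)=2^{\Omega(\Gamma)}$. ∎

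## 4 Upper Bounds

In this section $\mathcal F$ and $D$ are as in Theorem 1.5. We treat in parallel the *polynomial case*, in which $\mathcal F$ consists of polynomials of degree at most $k$. There we take $\rho=1$ and use the analytic degree $4k$ from Lemma 2.4.

### 4.1 Algorithm

Call $g\in\mathcal F$ *consistent* if it agrees with all answers received so far. Let $U$ be the current set of points on which two consistent functions have different labels.

> **Algorithm 1.** The parameters are integers $T$, $n_0$ and $m$.
>
> **Phase I (Sorting).** Draw $n_0$ pairs from $D\times D$ and compare each pair. Query the label of one drawn point.
>
> Then, for $j=1,\dots,T$, define a function $B_j:K\to\{0,1\}$ as follows. Call $B_{<j}(x)=(B_1(x),\dots,B_{j-1}(x))$ the *address* of $x$.
>
> 1. Draw $2^{T+3}$ points. For each $b\in\{0,1\}^{j-1}$, let the pivot $z_b$ be the first of them with address $b$, or the first point drawn if there is none.
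> 2. Draw $n_0$ fresh points, and compare each such $x$ with $z_{B_{<j}(x)}$.
> 3. Choose a consistent $f_j$, and set $B_j(x)=\mathbf 1[f_j(x)\ge f_j(z_{B_{<j}(x)})]$.
>
> **Phase II (Inference).** Repeat $\lceil\log(2/\varepsilon\delta)\rceil$ times: draw $\lceil100m/\varepsilon\rceil$ points, and if at least $24m-1$ of them lie in $U$, label and merge-sort the first $24m-1$ that do.
>
> **Output** $\perp$ on $U$, and the common label of the consistent functions elsewhere.

Computing an address takes no queries. The target is always consistent, so the output is reliable on every run. Only its coverage needs proof.

Fix $\alpha=10^{-3}$. Phase I contains $T+1$ batches of comparisons, and given the past, each batch is an i.i.d. sample from a distribution on pairs. Call a batch *accurate* if every $g\in\mathcal F$ that agrees with $f$ on the batch disagrees with $f$ on at most an $\alpha$ fraction of that distribution. By the realizable VC bound [5], taking
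$$n_0=O(p+\log(T/\delta))\tag{3}$$
makes all batches accurate with probability at least $1-\delta/4$. This is our only use of $p$.

A constant and a nonconstant function disagree on half of $D\times D$. So if $f$ is constant and the first batch is accurate, all consistent functions are constants with the same label, and $U$ is empty. From now on we assume that $f$ is nonconstant. An accurate first batch then eliminates all constants. Let
$$V=\{g/\|g\|_\rho:\ g\ne0\text{ is consistent at the end of Phase I}\}.$$
Positive scaling changes no answers.

### 4.2 Comparisons Force Mutual Information

The first step uses nothing about the model except (3) and the fact that $f(X)$ has no atoms.

**Proposition 4.1.** *With probability at least $1-\delta/4-e^{-T/120}$, all batches are accurate and the following holds. For every $g\in V$ and every set $E$ with $D(E)\ge1-\alpha$,*
$$I(f(X);g(X))\ge T/4\qquad\text{when }X\sim D(\cdot\mid E).$$

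*Proof.* Write $B_j^g(x)=\mathbf 1[g(x)\ge g(z_{B_{<j}(x)})]$. We measure the balance of level $j$ by
$$\beta_j=\sum_{b}\ \min_{a\in\{0,1\}}D(B_{<j}=b,\ B^f_j=a)\in[0,1/2].$$

Condition on the earlier levels, and let $w_b$ be the mass of address $b$. If some drawn point has this address, then $z_b$ is distributed as $D$ conditioned on the address. The quantile of $f(z_b)$ within the address is then uniform, so the expected contribution of $b$ is $w_b/4$. The expected total mass of the missed addresses is at most $\sum_bw_b\exp(-2^{T+3}w_b)\le1/8$.

Thus $\mathbb E[\beta_j\mid\text{past}]\ge7/32>1/5$. By the Azuma–Hoeffding inequality, $\sum_j\beta_j\ge T/6$ except with probability $e^{-T/120}$.

Fix a run on which this holds and all batches are accurate. Fix $g$ and $E$, and let $B=(B_1(X),\dots,B_T(X))$. Under $D$, each of $B_j$ and $B_j^g$ differs from $B_j^f$ with probability at most $\alpha$. Conditioning on $E$ changes any probability by at most $\alpha$.

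Consequently, every prediction of $B_j$ from $B_{<j}$ errs with probability at least $\beta_j-2\alpha$. The binary entropy satisfies $h_2(t)\ge2t$ on $[0,1/2]$, so the chain rule gives
$$H(B)\ge T/3-4\alpha T.$$

On the other hand, $B_j^g(X)$ is a function of $B_{<j}(X)$ and $g(X)$, and it predicts $B_j(X)$ with error at most $3\alpha$. Fano's inequality and the chain rule give $H(B\mid g(X))\le Th_2(3\alpha)\le0.03T$. The same holds for $f$. Finally,
$$H(B)-H(B\mid g(X))=I(B;g(X))\le I(f(X);g(X))+H(B\mid f(X)).$$
Hence $I(f(X);g(X))\ge(1/3-0.004-0.06)T\ge T/4$. ∎

### 4.3 Mutual Information Forces Parallel Gradients

For $u,v\in\Delta$ define
$$J_{u,v}(g_1,g_2)=\partial_ug_1\,\partial_vg_2-\partial_vg_1\,\partial_ug_2 .$$

**Lemma 4.2.** *Let $\|g_1\|_\rho,\|g_2\|_\rho\le1$, let $J=J_{u,v}(g_1,g_2)$, and let $0<\tau\le1$. For every Borel set $S\subset\mathbb R^2$,*
$$\mu\big(|J|\ge\tau,\ (g_1,g_2)\in S\big)\le512R^6d^4\tau^{-3}|S|.$$

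*Proof.* Let $G\subset K$ be the set being measured. Put $h=\tau/(16R^3d^2)$ and $K'=K+2h\Delta$. For $x\in K'$ define
$$\Phi_x(s,t)=(g_1,g_2)(x+su+tv),\qquad(s,t)\in[0,h]^2.$$
All these arguments lie in $K_{\rho/2}$. The derivative of $\Phi_x$ has determinant $J$. By (1), its operator norm is at most $2R$, and it varies over the square by at most $4hR^2\le\tau/(4R)$ in operator norm.

Suppose $x+su+tv\in G$ at some point of the square. There the smallest singular value of the derivative is at least $\tau/(2R)$, so $\Phi_x$ is injective on the whole square. Changing variables gives
$$\big|\{(s,t)\in[0,h]^2:x+su+tv\in G\}\big|\le|S|/\tau .$$
This bound is trivial for the remaining $x$. Integrating over $x\in K'$ yields $h^2|G|\le|K'||S|/\tau$.

Place the centroid of $K$ at the origin. Then $-K\subset dK$, so $|K'|\le(1+2h(d+1))^d|K|\le2|K|$. Substituting the value of $h$ finishes the proof. ∎

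Let $\bar f=(f-\min_Kf)/\operatorname{osc}f$. It has range $[0,1]$ on $K$ and satisfies $\|\bar f\|_\rho\le e^k$. Define a seminorm on $\mathcal A_\rho$ by
$$[g]=\sup_{u,v\in\Delta}\|J_{u,v}(\bar f,g)\|.$$

**Proposition 4.3.** *Let $0<\eta<1$ and $T\ge C_\rho\lambda(k+\log(1/\eta))$. On the event of Proposition 4.1, every $g\in V$ satisfies $[g]\le\eta$. In the polynomial case, $T\ge C(k\lambda+\log(1/\eta))$ suffices.*

*Proof.* Fix $g,u,v$. Put $J=J_{u,v}(e^{-k}\bar f,g)$, $\tau=2^{-T/16}$ and $E=\{|J|\ge\tau\}$.

Suppose $D(E)\ge1-\alpha$. By Lemma 4.2, the law of $(e^{-k}\bar f,g)$ under $D(\cdot\mid E)$ has density at most $1024R^6d^4/(\sigma\tau^3)$ on $[-1,1]^2$. Mutual information is at most the relative entropy from any product measure. Using the uniform measure on the square, we get
$$I(f(X);g(X))\le\frac{3T}{16}+\log\frac{4096R^6d^4}{\sigma}<\frac T4 .$$
This contradicts Proposition 4.1.

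Hence $\mu(|J|\le\tau)\ge\alpha\sigma$. Since $\|J\|_{\rho/2}\le2R^2$, Lemma 2.1 gives $\|J\|\le2R^2\tau^{\theta}$, where $1/\theta=1/\theta(\rho/2,\alpha\sigma/d)=O_\rho(\lambda)$. Therefore
$$[g]\le2R^2e^k2^{-\theta T/16}\le\eta .$$

In the polynomial case we scale $\bar f$ by $e^{-4k}$. Then $J$ has degree at most $2k$, and Lemma 2.1 gives $[g]\le e^{4k}(4d/\alpha\sigma)^{2k}2^{-T/16}\le\eta$. ∎

### 4.4 Parallel Gradients Force Linearity

**Definition 4.4.** A set $V$ of functions on $K$ is *$(r,\xi,\eta)$-linear* if there are maps $\phi:K\to\mathbb R^r$ and $c:V\to[-1,1]^r$ such that, for all $x\in K$ and $g\in V$,
$$|\phi(x)|_1\le1/\eta\qquad\text{and}\qquad|g(x)-\langle c(g),\phi(x)\rangle|\le\xi .$$

The next theorem is our structural result. The number of features does not depend on $d$ or $p$.

**Theorem 4.5 (Linearization).** *Let $0<\xi\le\min(e^{-k},\delta)$. There are parameters satisfying*
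$$r,\ \log(1/\eta)=O_\rho\big(\log(2k)\log(1/\xi)\big),\qquad T=O_\rho\big(\lambda\log(2k)\log(1/\xi)\big)$$
*such that, with probability at least $1-\delta/2$, all batches are accurate and $V$ is $(r,\xi,\eta)$-linear. In the polynomial case one can take $r=k+1$, with both $\log(1/\eta)$ and $T$ of order $\log(1/\xi)+k\log(2dk/\sigma)$.*

We first show that functions with small seminorm are locally controlled by a single line.

**Lemma 4.6.** *Let $A=352k^2/\rho^2$ and $s_0=1/(128A^3)$. There are $x_0\in K$ and $u\in\Delta$, depending only on $f$, such that for all $g\in\mathcal A_\rho$, $y\in K$ and $s_1\in[0,s_0]$,*
$$|g(x_0+s_1(y-x_0))|\le\max_{|t|\le\rho/2}|g(x_0+tu)|+[g].$$

*Proof.* Lemma 2.3 at radius $\rho/2$ gives $\|\partial_v\bar f\|\le A$ for $v\in\Delta$. By (1), $\|\partial_v\bar f\|_{\rho/2}\le e^kA$. A second application of Lemma 2.3 therefore gives $\|\partial_{v'}\partial_v\bar f\|\le A^2$ for $v,v'\in\Delta$.

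Choose $a,b\in K$ with $\bar f(a)=0$ and $\bar f(b)=1$, and put $u=b-a$. The function $\bar f(a+tu)$ increases by at least $1/2$ between $t=1/(4A)$ and $t=1-1/(4A)$. So some point $x_0$ in that part of the segment has $\partial_u\bar f(x_0)\ge1/2$.

Let $t_1=1/(16A^2)\le\rho/2$, and define
$$\pi(s,t)=(1-s)(x_0+tu)+sy\in K,\qquad 0\le s\le s_0,\quad|t|\le t_1 .$$
Since $\pi(s,t)-x_0\in(t_1+s_0)\Delta$, we have $\partial_u\bar f\ge3/8$ at all these points. Also $\partial_t\pi=(1-s)u$ and $\partial_s\pi=v$, where $v=y-x_0-tu\in\Delta$.

The level curves of $\bar f\circ\pi$ solve
$$\frac{dt}{ds}=-\frac{\partial_v\bar f}{(1-s)\,\partial_u\bar f},$$
whose right side is at most $4A$ in absolute value. Follow the level curve through $(s_1,0)$ back to $s=0$. It stays within $|t|\le4As_0=t_1/2$, so it ends at a point $x_0+tu$ with $|t|\le\rho/2$. Along the curve,
$$\Big|\frac{d}{ds}g(\pi(s,t(s)))\Big|=\frac{|J_{u,v}(\bar f,g)|}{\partial_u\bar f}\le3[g].$$
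Integrating and using $3s_0\le1$ proves the claim. ∎

*Proof of Theorem 4.5.* With $x_0$ and $u$ from Lemma 4.6, expand
$$g(x_0+\rho\zeta u)=\sum_{j\ge0}c_j(g)\zeta^j .$$
Each $c_j$ is a real linear functional on $\mathcal A_\rho$ with $|c_j(g)|\le\|g\|_\rho$. Define $\eta$ by $(5\eta)^{\theta(\rho,s_0)}=\xi$ and put $r=\lceil\log(1/\eta)\rceil$. These have the stated size, since $1/\theta(\rho,s_0)=O_\rho(\log(2k))$. Let
$$c(g)=(c_0(g),\dots,c_{r-1}(g)),\qquad N(g)=\max\{\|g\|_\rho,\ [g]/\eta\}.$$

Take any $g\in\mathcal A_\rho$ with $N(g)\le1$ and $|c(g)|_\infty\le\eta$. For $|t|\le\rho/2$ the series gives $|g(x_0+tu)|\le2\eta+2^{1-r}\le4\eta$. By Lemma 4.6, $|g|\le5\eta$ on an $s_0$ fraction of every segment $[x_0,y]$ in $K$. Lemma 2.1 then gives $\|g\|\le\xi$. By homogeneity,
$$|g(x)|\le\xi\max\{N(g),\ |c(g)|_\infty/\eta\}\qquad\text{for all }g\in\mathcal A_\rho,\ x\in K.\tag{4}$$

We now apply a standard duality argument from optimal recovery. Give $\mathcal A_\rho\times\mathbb R^r$ the norm $\|(g,a)\|=\max\{N(g),|a|_\infty/\eta\}$. Fix $x$. By (4), the functional $(g,c(g))\mapsto g(x)$ has norm at most $\xi$ on the graph of $c$. Extend it to the whole space by the Hahn–Banach theorem, and restrict the extension to the two factors. This gives
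$$g(x)=\Lambda_x(g)+\langle c(g),\phi(x)\rangle,\qquad|\Lambda_x(g)|\le\xi N(g),\qquad|\phi(x)|_1\le\xi/\eta .$$
Thus the set $\{g:N(g)\le1\}$ is $(r,\xi,\eta)$-linear.

Choose $T$ as in Proposition 4.3, and large enough that $e^{-T/120}\le\delta/4$. Then $V$ lies in this set with probability at least $1-\delta/2$.

In the polynomial case, run the same argument in the space of polynomials of degree at most $k$, with $r=k+1$. The series has no tail, and the polynomial version of Lemma 2.1 gives $\|g\|\le3\eta(4/s_0)^k$. It therefore suffices to take $\eta=\frac\xi3(s_0/4)^k$. ∎

### 4.5 Inference

Say that a finite set $S$ *infers* $x$ if $g$ and $f$ give $x$ the same label whenever $g\in V$ has the correct labels on $S$ and is nondecreasing along the $f$-order of $S$.

The next lemma adapts the minimal-ratio argument of KLMZ [16] and its average-case use by HKL [12]. We give the full proof because our class is only approximately linear.

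**Lemma 4.7.** *Let $V$ be $(r,\xi,\eta)$-linear and $0<\gamma,\eta\le1$. Let $D'\ll\mu$ satisfy $D'(|g|\le2\gamma)\le10^{-3}$ for all $g\in V$. Suppose*
$$\Big(\frac{9mr}{\eta\gamma}\Big)^r<2^m\qquad\text{and}\qquad\xi\le\frac{\gamma}{4m}.\tag{5}$$
*Then $24m-1$ independent points from $D'$ fail to infer a fresh point with probability less than $0.4$.*

*Proof.* Draw $24m$ points. Their $f$-values are almost surely distinct.

We first find a margin. Partition $[-1,1]^r$ into at most $(5/\eta\gamma)^r\le2^m$ cubes of side at most $\eta\gamma/2$. Two functions whose vectors $c(g)$ share a cube differ everywhere by at most $\gamma/2+2\xi\le\gamma$. Take a union bound over one function from each occupied cube. The probability that some $g\in V$ has $|g|\le\gamma$ at $m$ sample points is at most
$$2^m\binom{24m}{m}10^{-3m}\le(48e/1000)^m<0.14 .$$

Assume this does not happen. We claim that fewer than $6m$ sample points fail to be inferred by the other sample points. By symmetry, the failure probability is then at most $0.14+1/4$, as required.

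Suppose the claim is false. Then $3m$ uninferred points share a label. List them as $y_1,\dots,y_{3m}$ in increasing order of $|f|$, and put $a_j=y_{m+2j-2}$ and $b_j=y_{m+2j-1}$ for $1\le j\le m$.

The $2^m$ subset sums of the vectors $\phi(b_j)-\phi(a_j)$ lie in $[-2m/\eta,2m/\eta]^r$. By (5), two of them lie in a common cube of side $\gamma/(2r)$. Subtracting them gives an index $i$ and coefficients $e_1,\dots,e_i\in\{0,\pm1\}$, with $e_i=1$, such that
$$\Big|\sum_{j\le i}e_j(\phi(b_j)-\phi(a_j))\Big|_1\le\gamma/2 .$$
Every $g\in V\cup(-V)$ therefore satisfies
$$\Big|\sum_{j\le i}e_j(g(b_j)-g(a_j))\Big|\le\gamma/2+2m\xi\le\gamma.\tag{6}$$

Let $g\in V$ witness that $b_i$ is not inferred, and negate it if the common label is negative. Then
$$0\le g(y_1)\le\dots\le g(y_{m+2i-2})=g(a_i),\qquad g(b_i)\le0 .$$
The margin event forces $g(a_1)=g(y_m)>\gamma$. By monotonicity, the terms with $j<i$ in (6) add up to at most $g(a_i)-g(a_1)$. The whole sum is thus at most $g(b_i)-g(a_1)<-\gamma$, contradicting (6). ∎

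### 4.6 Proofs of the Main Theorems

**Theorem 4.8 (Restatement of Theorem 1.5).** *For suitable $T=O_\rho(k\log(2k)\lambda L)$, $n_0$ and $m$, Algorithm 1 RPU-learns $\mathcal F$ with $O(pT)+\tilde O_\rho(k^2L^3)$ queries and $O(pT)+2^{O(T)}$ unlabeled points.*

*Proof.* Set $\log(1/\gamma)=C_\rho kL$ and $\xi=\gamma^2$. Take $r,\eta,T$ from Theorem 4.5 and $n_0$ from (3). Let $m=\lceil Cr\log(2r/\eta\gamma)\rceil$ for a large absolute constant $C$.

The first condition of (5) holds by the choice of $m$. The second says $4m\le1/\gamma$. It holds for large $C_\rho$, because $m$ is bounded by a polynomial in $\log(1/\gamma)$ that depends only on $\rho$.

Condition on the event of Theorem 4.5. By Corollary 2.2, every $g\in V$ has $\mu(|g|\le2\gamma)\le10^{-3}\sigma\varepsilon$. Consider a round of Phase II that begins with $D(U)>\varepsilon$. The distribution $D'=D(\cdot\mid U)$ is $\sigma\varepsilon$-smooth, so Lemma 4.7 applies to it.

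By Chebyshev's inequality, the round finds $24m-1$ points in $U$ with probability at least $0.9$. Given that it does, these are independent draws from $D'$. Every point they infer leaves $U$. So the round at least halves $D(U)$ in expectation.

It follows that the expectation of $D(U)\mathbf 1[D(U)>\varepsilon]$ at least halves in every round. By Markov's inequality, the final $U$ has mass greater than $\varepsilon$ with probability at most $\delta/2$. The total failure probability is at most $\delta$.

The number of queries is
$$O\Big(pT+T\log\frac T\delta+m\log m\,\log\frac1{\varepsilon\delta}\Big).\tag{7}$$
Since $m=O_\rho((kL\log(2k))^2)$ and $\lambda\le L$, this is $O(pT)+\tilde O_\rho(k^2L^3)$. The number of points drawn is $O(Tn_0+T2^T+mL/\varepsilon)=O(pT)+2^{O(T)}$. ∎

*Proof of Theorem 1.8.* For $\sigma$-smooth $D$, repeat the preceding proof with the polynomial parameters of Theorem 4.5. Writing $L'=\log(2dk/\sigma\varepsilon\delta)$, we have $T=O(kL')$ and $m=O(k^2L')$. Then (7) gives the query bound. Since $p\le(d+1)^k$, the pool has size $2^{O(T)}$. The algorithm and its parameters depend on $K$ only through its dimension.

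Now let $D$ have density $e^{-\Psi}$, where $\Psi$ is convex and lower semicontinuous. For the analysis, translate so that $\Psi$ is minimized at $0$, and put $\Psi_0=\Psi-\Psi(0)$. By convexity,
$$\mathbb E\,e^{\Psi_0(X)/2}=\int e^{-(\Psi(x)+\Psi(0))/2}dx\le\int e^{-\Psi(x/2)}dx=2^d .$$
So for an integer $M\ge2$, the convex body $Q=\{\Psi_0\le M\}$ misses mass at most $2^de^{-M/2}$. Add $n=M^2$ dummy coordinates, and define the convex body
$$K=\{(x,y)\in Q\times\mathbb R^n:|y|\le1-\Psi_0(x)/n\}.$$

The $x$-marginal of the uniform measure on $K$ has density proportional to $(1-\Psi_0/n)^n$. On $Q$ this lies between $e^{-1}e^{-\Psi_0}$ and $e^{-\Psi_0}$. Hence $D(\cdot\mid Q)$ is the marginal of a $(1/e)$-smooth distribution on $K$. Neither the functions nor the algorithm use $y$. The first paragraph thus applies to $D(\cdot\mid Q)$, with dimension $d+M^2$, error $\varepsilon/2$ and confidence $1-\delta/2$.

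Take $M=\lceil C(dk/\varepsilon\delta)^2\rceil$. Then $T=O(k\log(Cdk/\varepsilon\delta))$, so for large $C$ we have $2^{O(T)}\cdot2^de^{-M/2}\le\varepsilon\delta/2$. With probability at least $1-\delta/2$ no drawn point falls outside $Q$, and the mass outside $Q$ is at most $\varepsilon/2$. Reliability holds on all of $\mathbb R^d$ by the definition of the output. ∎

## 5 Applications

### 5.1 Compact Analytic Models

Uniform bounds on the Bernstein index of an analytic family are known (see [21]). We include a short argument for the form we use.

*Proof of Corollary 1.6.* It suffices to find finite $p$ and $k$ and a positive $\rho$. The function $F$ extends holomorphically to a complex neighborhood of $\Theta\times K$. Enlarge $\Theta$ to a finite union of closed cubes, and choose $\rho>0$ and a convex polytope $Q\supset K_\rho$ in $\mathbb C^d$, so that $\Theta\times Q$ lies in this neighborhood.

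The restriction of $F$ to $\Theta\times Q$ is definable in the o-minimal structure $\mathbb R_{\rm an}$ [22]. Definable families in an o-minimal structure have finite VC dimension [18], so $p<\infty$.

Fix a closed ball $B\subset K$ with center $x_0$. Put $G_w=F(w,\cdot)-F(w,x_0)$, $a(w)=\max_Q|G_w|$ and $b(w)=\max_B|G_w|$. We claim that $a\le Cb$ on $\Theta$ for some $C$.

If not, the graph of $b/a$ over $\{a>0\}$ is a bounded subanalytic set with a limit point at height $0$. By the curve selection lemma, any limit point of such a set is approached from within the set along a real-analytic arc. So there is an analytic curve $w(t)$ with $a(w(t))>0$ for small $t>0$, along which $b/a\to0$ as $t\downarrow0$.

Expanding in $t$ gives $G_{w(t)}=t^j(H+O(t))$ uniformly on $Q$, for some $j\ge0$ and some holomorphic $H\not\equiv0$. Then $b/a$ tends to $\max_B|H|/\max_Q|H|$, which is positive by the identity theorem. This is a contradiction.

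For $g=F(w,\cdot)$ and any $c\in\mathbb R$, we conclude that
$$\|g-c\|_\rho\le a(w)+|g(x_0)-c|\le(2C+1)\|g-c\|.\qquad∎$$

### 5.2 Neural Networks

To obtain a bound nearly linear in the number of real weights, we replace VC dimension by a covering number. Rescale each nonconstant $g\in\mathcal F$ to $(g-\min_Kg)/\operatorname{osc}g$. Let $\mathcal N(\kappa)$ be the size of a smallest $\kappa$-cover of the rescaled functions in the norm $\|\cdot\|$.

**Lemma 5.1.** *Theorem 1.5 remains true with $p$ replaced by $\log(2+\mathcal N(\kappa))$, where $\log(1/\kappa)=C_\rho kT$.*

*Proof.* We only need the batches to be accurate. Let $(X,Z)$ be a random pair from the distribution of a batch. Either $Z$ is independent of $X$, or $Z$ takes at most $2^T$ values. In both cases, Corollary 2.2 and $T\ge\lambda$ show that every rescaled $g$ satisfies
$$\Pr[|g(X)-g(Z)|\le4\kappa]\le2^T\sup_cD(|g-c|\le4\kappa)\le\alpha/2.\tag{8}$$

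Let $M_g=g(X)-g(Z)$ if $f(X)\ge f(Z)$, and $M_g=g(Z)-g(X)$ otherwise. Agreement with $f$ implies $M_g\ge0$, and disagreement implies $M_g\le0$.

Except with probability $\mathcal N(\kappa)e^{-\alpha n_0/2}$, every cover element $g_0$ with $M_{g_0}\ge-2\kappa$ throughout the batch has $\Pr[M_{g_0}<-2\kappa]\le\alpha/2$. Every $g$ that agrees with $f$ on the batch is within $\kappa$ of such a $g_0$, so $\Pr[M_g<-4\kappa]\le\alpha/2$. Together with (8), this gives $\Pr[M_g\le0]\le\alpha$.

All constant functions answer comparisons alike, so they add one more term to the union bound. ∎

*Proof of Corollary 1.7.* Here $K_\rho=\{x+iy:|x|\le1+2\rho,\ |y|\le2\rho\}$, and $\|g-c\|\ge\omega/2$ for every $c$.

For item 1, take $\rho=\frac12(2W)^{-\ell}$. On the strip $|\operatorname{Im}\zeta|\le\pi/4$ we have $|\tanh'\zeta|\le2$. By induction, on $K_\rho$ the input to the $j$th hidden layer has imaginary part of norm at most $(2W)^j\rho\le1/2$. So $g$ is holomorphic and $(2W)^{\ell+1}$-Lipschitz on $K_\rho$. Every point of $K_\rho$ is within $3\rho$ of $K$, so $\|g-c\|_\rho\le\|g-c\|+3W$. Hence $k=O(\log(2W/\omega))$.

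For item 2, each activation is entire and bounded by $e^{O(1+|\zeta|^2)}$. On $K_1$ its argument has modulus at most $6W$. Hence we may take $\rho=1$ and $k=O(W^2+\log(P/\omega))$.

In both cases the rescaled network is a Lipschitz function of its parameters, which lie in $[-W,W]^P$. The logarithm of the Lipschitz constant is $O_{W,\ell}(\log(P/\omega))$ in item 1 and $O(W^2+\log(P/\omega))$ in item 2. Partition the parameter cube into small cubes and pick one network from each occupied cube. This gives
$$\log\mathcal N(\kappa)=O\big(P\,(W^2+\log(P/\omega\kappa))\big),$$
with a constant depending on $W$ and $\ell$ in item 1. Since $d\le P$, Lemma 5.1 gives both bounds. ∎

## 6 Further Directions

### 6.1 The Optimal Rate

The term in Theorem 1.5 that grows with the model has the optimal dependence on $\varepsilon$, but Phase II adds $\tilde O(\log^3(1/\varepsilon))$ queries. We do not know whether $O(\log(1/\varepsilon))$ queries suffice for every compact analytic model. Our bounds also leave the dependence on the degree between $k$ and $\tilde O(k^2)$.

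### 6.2 Large Weights

Our constants are exponential in $1/\rho$, and Proposition 1.4 shows that this is unavoidable in general. Particular models may do better. Corollary 1.7 is polynomial in the weight bound for one hidden layer of GELU units, and the corresponding statement for $\tanh$ units remains open.

### 6.3 Noise and Computation

We have assumed exact answers. Phase I needs only constant accuracy at each level, which suggests combining it with the noise-tolerant inference methods of [13]. It would also be valuable to find nonlinear classes for which the consistency oracle can be implemented, or avoided, in time polynomial in the number of parameters.
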